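# The Limits of Hierarchical Generalized Disjunctive Programming: Tight Nested Models and Monotone Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesting disjunctions tightens the hull reformulation of a Generalized Disjunctive Program (GDP). This work determines how much can be gained in this way when the depth is unlimited. For capacity models governed by arbitrary logic, we prove that the smallest nested GDP with a finite relaxation gap has essentially the size of the smallest negation-free formula for that logic. The lower bound allows arbitrary linear constraints in every disjunct, arbitrary additional Boolean variables, perfectly convexified logic constraints, and a limited number of auxiliary continuous variables. If disjunctions may be shared, monotone circuits take the place of formulas. As a consequence, there are explicit sets in dimension $N$ whose convex hull has an extended formulation of size $O(N)$, but for which every nested GDP with a finite gap needs either more than $N^{1-\delta}$ auxiliary continuous variables or size $2^{N^{\Omega(1)}}$.

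## 1. Introduction

Generalized Disjunctive Programming (Raman & Grossmann, 1994) describes a discrete-continuous system by disjunctions and logic, and derives a mixed-integer model from that description. Its standard strong relaxation is the hull reformulation, which rests on the work of Balas (1985). Formulations composed of repeated unions and intersections were studied by Jeroslow (1988). Perez and Grossmann (2023) formalized nested disjunctions and cardinality predicates for GDP, and proved that the hull relaxation of a nested model is contained in that of its equivalent single-level model.

Their theorem compares two ways of writing one given hierarchy. A modeler has far more freedom, and may invent a different hierarchy, place cuts in any disjunct, and add Boolean variables and logic. The underlying question is whether this freedom is enough. *When a system has a small tight formulation, does it have a small tight nested GDP? If not, what determines the size of the best one?*

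We answer both questions for a basic family of models, in which selected units must have enough capacity for a common throughput and the selection obeys arbitrary logic. The smallest nested model with a finite gap is determined, up to a polynomial, by the monotone formula size of the logic. The exponent of the polynomial approaches one (Theorems 1 and 2). With shared disjunctions, it is determined by the monotone circuit size (Theorem 3). For assignment logic, which consists only of cardinality predicates, nested models of any depth are therefore exponentially larger than an ordinary flow formulation. This separation persists when the throughput is confined to a short interval (Theorem 4).

The closest earlier work is that of Fiorini et al. (2021). They strengthen relaxations of 0/1 sets by reading the gates of a Boolean formula as intersections and convex hulls, and Theorem 1 adapts their construction. Their work, like that of Hrubeš (2012) and Göös et al. (2018), passes from formulas to linear programs. Our contribution is a converse for disjunctive formulations. No such converse holds for general linear programs, which can be superpolynomially stronger than monotone circuits (Oliveira & Pudlák, 2019).

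Other lower bounds do not cover nested models. Conforti et al. (2020) bound the number of auxiliary variables in a single linear system, whereas here the disaggregated variables are unrestricted. Bounds for dynamic programs (Jerrum & Snir, 1982; Hertrich & Stargalla, 2026) concern polytopes built from points, without intersections or general inequalities. Our proof uses the communication game of Karchmer and Wigderson (1990). Hiding each relevant variable among several copies is an idea from lifting theorems (Raz & McKenzie, 1999), and the derandomization follows Newman (1991).

Section 2 gives the background. Section 3 introduces the capacity model and proves the characterization. Section 4 applies it to examples, and Section 5 concludes.

## 2. Background: Nested GDP and Monotone Logic

### 2.1. Nested GDP

A linear nested GDP has bounded continuous variables $v=(w,u)$, where $w\in\mathbb R^N$ are the original variables and $u\in\mathbb R^q$ are auxiliary. It consists of a tree of *blocks*. The root block holds the global constraints, and the other blocks are the disjuncts. Block $b$ has a set $R(b)$ of *rows* and a set $\mathcal D(b)$ of disjunctions, each of which is a nonempty set of child blocks. The variable bounds are rows of every block.

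$$
\begin{aligned}
&Y_b\Rightarrow a_\rho\cdot v\ge\beta_\rho &&\forall b,\ \rho\in R(b)\\
&\Xi(Y_b,\ Y_c\ \forall c\in D)&&\forall b,\ D\in\mathcal D(b)\\
&Y_{\rm root}=\mathit{True},\qquad \Omega(Y)
\end{aligned}\tag{ML-GDP}
$$

As in Perez and Grossmann (2023), the predicate $\Xi$ selects exactly one disjunct of $D$ if $Y_b$ is *True*, and none otherwise. The logic $\Omega$ is arbitrary and may contain further Boolean variables.

A *selection* $T$ is a set of blocks that contains the root and obeys the rules $\Xi$. It is *admissible* if it is compatible with $\Omega$. The rows of its blocks define a polytope $P_T$. The model *represents* the set $S$ obtained by projecting the union of the admissible $P_T$ onto $w$. Its *size* $s$ is the number of blocks plus the number of rows, with each bound counted once. Nothing is charged for $\Omega$ or for the magnitude of the coefficients.

We use the hull relaxation with the strongest possible treatment of the logic:

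$$
\begin{aligned}
&v_{\rm root}=v,\qquad \sum_{c\in D}v_c=v_b&&\forall b,\ D\in\mathcal D(b)\\
&a_\rho\cdot v_b\ge\beta_\rho\,y_b&&\forall b,\ \rho\in R(b)\\
&y\in\operatorname{conv}\{\mathbf 1_T: T\text{ admissible}\}
\end{aligned}\tag{rML-GDP-HR}
$$

Its projection onto $w$ is a polytope $H\supseteq\operatorname{conv}S$. The model is *sharp* if $H=\operatorname{conv}S$ (Jeroslow & Lowe, 1984). Any linearization of the logic gives a relaxation containing $H$, so our lower bounds apply to all of them. Our upper bounds use only $y\ge0$ and the linking equations.

### 2.2. Monotone Logic

Let $f$ be a nonconstant monotone Boolean function on the subsets of $[n]=\{1,\dots,n\}$. Let $L(f)$ be the least number of leaves in a formula for $f$ that uses only $\wedge$ and $\vee$. Let $C(f)$ be the least number of binary gates in such a circuit. A set $B$ is *blocking* if $f([n]\setminus B)=0$, that is, if it meets every $A$ with $f(A)=1$. Logarithms are to base 2.

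In the game of Karchmer and Wigderson (1990), Alice holds a blocking set $B$, Bob holds a set $A$ with $f(A)=1$, and they must name an element of $A\cap B$. *A deterministic protocol with $K$ possible transcripts gives $L(f)\le K$.* To obtain the formula, replace Alice's moves by $\wedge$, Bob's moves by $\vee$, and each outcome by the element named. By induction, each subformula is *True* on every $A$ that reaches it, and *False* on the complement of every $B$ that reaches it.

## 3. Size of Tight Hierarchical Formulations

### 3.1. Capacity Model

A plant has throughput $t$ and candidate units $e\in[n]$. Unit $e$ is given capacity $x_{ej}$ in period $j\in[k]$. A selected unit must be able to carry the throughput in every period.

$$
\begin{bmatrix}Y_e\\ x_{ej}\ge t\ \ \forall j\in[k]\end{bmatrix}\vee\big[\neg Y_e\big]\quad\forall e\in[n],\qquad\Omega(Y),\qquad 0\le t,\,x_{ej}\le1\tag{CAP}
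$$

Put $f(A)=1$ if $A$ contains the selected units of some solution of $\Omega$. Then *CAP* represents

$$S_f=\big\{(t,x)\in[0,1]^{1+nk}:\ f(\{e: x_{ej}\ge t\ \forall j\})=1\big\}.$$

A system of $Q$ independent plants has feasible set $S_f^Q$, of dimension $N=Q(1+nk)$. The case $Q=1$, $q=0$ already contains the main idea. Several plants are needed only to handle auxiliary variables.

For each blocking set $B$ and each $\sigma\in[k]^n$, the set $S_f$ satisfies the *blocking inequality*

$$\sum_{e\in B}x_{e\sigma_e}\ge t.\tag{1}$$

A model of $S_f^Q$ *leaks* if $H$ has a point at which some plant has $t>0$ while the left-hand side of some inequality (1) is zero. Taking that left-hand side as the cost, the true cost per unit of throughput is at least 1, and the relaxation bound is 0. Thus any finite multiplicative gap on the unit cost, however large, requires a *leak-free* model. In particular, sharp models are leak-free.

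With $P_f=\operatorname{conv}\{\mathbf 1_A:f(A)=1\}+\mathbb R^n_+$, we have

$$\operatorname{conv}S_f=\big\{(t,x)\in[0,1]^{1+nk}:\ \exists\varphi\in tP_f,\ \ \varphi_e\le x_{ej}\ \forall e,j\big\}.\tag{2}$$

Indeed, the right-hand side is convex and contains $S_f$. Conversely, given one of its points, we may take $\varphi=\sum_A\mu_A\,t\mathbf 1_A$ with convex weights $\mu$. Write $x_{ej}=\varphi_e+\eta_{ej}(1-\varphi_e)$ with $\eta_{ej}\in[0,1]$. Replacing $\varphi$ by $t\mathbf 1_A$ in this expression gives points of $S_f$ whose $\mu$-average is $(t,x)$.

The logic is *ideal* if $P_f=\{\varphi\ge0:\sum_{e\in B}\varphi_e\ge1\text{ for all blocking }B\}$. In that case (1) and the bounds describe $\operatorname{conv}S_f$, as is seen by taking $\varphi_e=\min_jx_{ej}$ in (2) when $t>0$.

### 3.2. From Formulas to Nested Models

*Theorem 1.* The set $S_f^Q$ has a nested GDP of size $O(Qk(n+L(f)))$, without auxiliary variables or logic $\Omega$, whose relaxation satisfies every blocking inequality. This model is leak-free, and it is sharp if $f$ is ideal.

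*Proof.* Translate a smallest formula for $f$ as follows. A leaf $e$ gives the rows $x_{ej}\ge t$, $j\in[k]$. An $\wedge$ gate places the contents of its inputs in the same block. An $\vee$ gate gives a disjunction with one block for each input. Do this for each plant, under a common root. The result represents $S_f^Q$ and has the stated size.

Fix $B$ and $\sigma$. We claim that if a subformula is *False* on $[n]\setminus B$, then (1) holds for the vector $v_b$ of the block that contains it. For a leaf $e$ we have $e\in B$, and the claim follows from $x_{e\sigma_e}\ge t$ and $v_b\ge0$. For an $\wedge$ gate, one input is *False*, and induction applies. For an $\vee$ gate, all inputs are *False*, and $v_b$ is the sum of their vectors. At the root, this gives (1).

*QED*

### 3.3. From Nested Models to Formulas

The main result is that no other model is substantially smaller.

*Theorem 2.* Let $n\ge2$, $k\ge4$ and $0\le q<Q$, and put $\gamma=(Q+q)/(Q-q)$. If $S_f^Q$ has a leak-free nested GDP of size $s$ with $q$ auxiliary continuous variables, then

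$$L(f)\le s^{\,\gamma\,(1+110\log n/\log k)}.$$

In particular, $s\ge L(f)^{1/333}$ if $k\ge n$ and $q\le Q/2$. For small $\delta>0$, $s\ge L(f)^{1-O(\delta)}$ if $k\ge n^{1/\delta}$ and $q\le\delta Q$.

*Proof.* Given $\sigma\in[k]^n$, call the coordinates $x_{e\sigma_e}$ *live* and the other $x$-coordinates *idle*. Let $\xi(\sigma,A)\in\mathbb R^{1+nk}$ have entries 1 at $t$ and at the live coordinates of the units in $A$, and 0 elsewhere. Linear forms are identified with their coefficient vectors.

The idea is that a dual proof of a blocking inequality cannot use idle coordinates on a suitably chosen selection, because they are free to vary there. The dual proof does not depend on which coordinates outside $B$ are live, so along any one branch it can use only a few of them. Alice can then follow it after asking Bob a few questions.

**Step 1: Multipliers.** Let $\ell$ be a linear form in $w$ that is nonnegative on $H$. Minimize $\ell$ over *rML-GDP-HR*, and dualize the disaggregation equations and the rows. Linear programming duality gives vectors $\pi_D$ and numbers $\lambda_\rho\ge0$ such that

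$$\pi_b=\sum_{D\in\mathcal D(b)}\pi_D+\sum_{\rho\in R(b)}\lambda_\rho a_\rho\qquad\forall b,\tag{3}$$

where $\pi_{\rm root}=\ell$ and $\pi_c=\pi_D$ for $c\in D$. It also gives $\sum\lambda_\rho\beta_\rho\ge0$, where the sum is over the rows of any admissible $T$. Call a row *used* if $\lambda_\rho>0$.

Summing (3) over $b\in T$ gives $\ell=\sum\lambda_\rho a_\rho$, again over the rows of $T$. Hence $\ell(v)\ge\sum\lambda_\rho(a_\rho\cdot v-\beta_\rho)$, and so, for admissible $T$,

$$v\in P_T,\ \ \ell(v)=0\quad\Longrightarrow\quad\text{every used row of }T\text{ is tight at }v.\tag{4}$$

The model is leak-free and $H$ has finitely many vertices. There is thus an $\varepsilon>0$ such that, in every plant, all the forms

$$\ell_{B,\sigma}=\sum_{e\in B}x_{e\sigma_e}-\varepsilon t$$

are nonnegative on $H$. Fix multipliers for each of these forms. They depend only on the plant, on $B$, and on the restriction $\sigma|_B$.

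**Step 2: Eliminating the auxiliary variables.** Let $\mathcal X$ be the set of pairs $(\sigma,A)$ with $f(A)=1$. For such a pair, let $\Pi(\sigma,A)$ consist of the points $t\,\xi(\sigma,A)+p$, where $0\le t\le\frac12$, and $p$ has idle coordinates in $[\frac12,1]$ and all other coordinates zero. Then $\Pi(\sigma,A)\subseteq S_f$.

Fix a tuple $((\sigma^1,A^1),\dots,(\sigma^Q,A^Q))\in\mathcal X^Q$. For $0\le i\le Q$, let $F_i$ be the face of $\Pi(\sigma^1,A^1)\times\dots\times\Pi(\sigma^Q,A^Q)$ on which plants $i+1,\dots,Q$ have zero throughput. Its affine hull is the linear space $V_i$ spanned by the idle coordinates of all plants and the vectors $\xi$ of the first $i$ plants.

Let $K_T$ be the projection of $P_T$ onto $w$. *Some admissible $T$ satisfies $\dim(K_T\cap F_i)=\dim F_i$ for all $i$.* To see this, note that if finitely many closed convex sets cover a polytope, then those that meet it in full dimension already cover it, because their union is closed and dense in it. Apply this to the cover of $F_Q$ by the sets $K_T$, then to the cover of $F_{Q-1}$ by the remaining sets, and so on down to $F_0$. Fix a $T$ that remains at the end.

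Let $\hat F_i=\{(w,u)\in P_T:w\in F_i\}$. Let $Z_i$ be the set of rows of $T$ that are tight on all of $\hat F_i$, and let $E_i\subseteq\mathbb R^q$ be the span of their $u$-parts. Then $Z_0\supseteq\dots\supseteq Z_Q$ and $E_0\supseteq\dots\supseteq E_Q$. Call plant $i$ *free* if $E_{i-1}=E_i$. At most $q$ plants are not free.

Choose a set $G\subseteq Z_0$ of at most $q$ rows such that the $u$-parts of $G\cap Z_i$ form a basis of $E_i$ for every $i$. This is done by extending a basis of $E_Q$ step by step. Complete these $u$-parts to a basis of $\mathbb R^q$ with unit vectors, by a fixed rule. Let $\Phi$ be the linear map from forms in $(w,u)$ to forms in $w$ that fixes the forms in $w$ and annihilates both these unit vectors and the $a_\rho$, $\rho\in G$. Let $\Phi_i$ be $\Phi$ followed by restriction to the coordinates of plant $i$.

*Claim.* Let plant $i$ be free and let $B$ be blocking. If a row $\rho$ of $T$ is used for the form $\ell_{B,\sigma^i}$ of plant $i$, then $\Phi_ia_\rho$ is zero on the idle coordinates, and $\Phi_ia_\rho\cdot\xi(\sigma^i,A^i)\ge0$.

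The form vanishes on $F_{i-1}$, so $\rho\in Z_{i-1}$ by (4). The $u$-part of $a_\rho$ therefore lies in $E_{i-1}=E_i$. Subtract from the slack $a_\rho\cdot v-\beta_\rho$ the combination of slacks of rows in $G\cap Z_i$ that cancels $u$. The result is an affine function $g(w)$ with linear part $\Phi a_\rho$, and it agrees with the slack of $\rho$ on $\hat F_i$.

Hence $g\ge0$ on $K_T\cap F_i$ and $g=0$ on $K_T\cap F_{i-1}$. By the choice of $T$, $g$ vanishes on all of $V_{i-1}$. So $g$ is linear and zero on the idle coordinates, and on $V_i$ it equals the throughput of plant $i$ times $\Phi_ia_\rho\cdot\xi(\sigma^i,A^i)$. This throughput is positive somewhere on $K_T\cap F_i$, which proves the claim.

**Step 3: A certificate for one plant.** A *certificate of size $\hat s$* is a tree of at most $\hat s$ blocks, whose rows are vectors $a_\rho\in\mathbb R^{1+nk}$ taking at most $\hat s$ distinct values, with two properties.

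- **(C1)** For every blocking $B$ and every $\sigma$, there are multipliers that depend only on $(B,\sigma|_B)$ and satisfy (3) with $\ell=\ell_{B,\sigma}$.
- **(C2)** For every $(\sigma,A)\in\mathcal X$ there is a selection $T(\sigma,A)$ such that, for every blocking $B$, each used row of $T(\sigma,A)$ is zero on the idle coordinates and satisfies $a_\rho\cdot\xi(\sigma,A)\ge0$.

We construct a certificate with

$$\hat s\le1+s\,\big(1+\theta\,n\ln(2k)\big),\qquad\theta=s^{2q/(Q-q)}=s^{\gamma-1}.\tag{5}$$

Carry out Step 2 once for each tuple. The *type* of a tuple consists of the set $\{a_\rho:\rho\in G\}$ and the set of plants that are not free. The type determines $\Phi$. There are fewer than $s$ row vectors and fewer than $s$ plants, so there are at most $s^{2q}$ types.

Let $\mathcal X'\subseteq\mathcal X$ be nonempty. Some type contains at least a fraction $s^{-2q}$ of $(\mathcal X')^Q$. Let $\mathcal X_i$ be the set of $i$-th entries of these tuples. Then $\prod_i(|\mathcal X_i|/|\mathcal X'|)\ge s^{-2q}$. At least $Q-q$ plants are free, so some free plant $i$ has $|\mathcal X_i|\ge|\mathcal X'|/\theta$.

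Apply $\Phi_i$ to all rows of the model and to the vectors $\pi_D$ fixed for plant $i$. The resulting tree satisfies (C1) by linearity. By the claim, it satisfies (C2) for the pairs in $\mathcal X_i$.

Start with $\mathcal X'=\mathcal X$, remove $\mathcal X_i$, and repeat. Since $|\mathcal X|\le(2k)^n$, at most $1+\theta n\ln(2k)$ trees cover all pairs. Make these trees the disjuncts of one disjunction $D$ under a new root, with $\pi_D=\ell_{B,\sigma}$. This proves (5).

**Step 4: Good choices of $\sigma$.** From now on we work only with the certificate. Put

$$h=\lfloor\log\hat s\rfloor+1,\qquad r=\left\lceil\frac{\log(4\hat s^2)}{\log(k/2)}\right\rceil .$$

Given $(B,\sigma|_B)$, let $W_b$ be the set of coordinates $x_{ej}$ with $e\notin B$ at which some term on the right-hand side of (3) is nonzero. If $b\in T(\sigma,A)$, repeated use of (3) writes each such term as a nonnegative combination of used rows of $T(\sigma,A)$. By (C2),

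$$b\in T(\sigma,A)\quad\Longrightarrow\quad\text{every coordinate in }W_b\text{ is live}.\tag{6}$$

Group the blocks by $\lfloor\log(\text{number of blocks in their subtree})\rfloor$. A block has at most one child in its own group, so the groups split into downward paths, which we call *segments*. A path from the root meets at most $h$ segments, and enters each at its top.

For each segment, list the coordinates of the sets $W_b$ in a fixed order, block by block from the top. The *live prefix* is the longest initial part of this list that consists of live coordinates. If $b\in T(\sigma,A)$, then so are its ancestors. By (6), $W_b$ is then contained in the live prefix of its segment.

Call $\sigma$ *good for $B$* if both of the following hold.

1. For each block $b$, the live prefixes of the segments met on the way to $b$ together contain fewer than $r$ distinct coordinates.
2. Every row that is zero on the idle coordinates has fewer than $r$ nonzero $x$-coordinates.

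Choose $\sigma$ uniformly at random. Any $r$ given coordinates are all live with probability at most $k^{-r}$. So condition 2 fails with probability at most $\hat sk^{-r}\le\frac14$.

For condition 1, first fix $\sigma|_B$. This fixes the lists, which contain only coordinates of units outside $B$. If the condition fails at $b$, scan the live prefixes in order and keep the first $r$ distinct coordinates. The set kept is determined by the number of new coordinates taken from each segment. There are at most $\binom{r+h-1}{h-1}\le\hat s2^r$ choices of these numbers. So condition 1 fails with probability at most $\hat s^2(2/k)^r\le\frac14$.

A random $\sigma$ is therefore good for a given $B$ with probability at least $\frac12$. There are fewer than $2^n$ blocking sets. By independent sampling and a union bound, some fixed list of $n$ vectors $\sigma$ contains a good one for every $B$.

**Step 5: The protocol.** Alice names a $\sigma$ from the list that is good for $B$. Bob takes $T=T(\sigma,A)$. Let $z=\xi(\sigma,A\setminus B)$, a point that neither player knows in full. They descend the tree, maintaining a block $b\in T$ with $\pi_b\cdot z<0$. At the root, $\ell_{B,\sigma}\cdot z=-\varepsilon$.

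On entering a segment, Alice sends the units in its live prefix that she has not sent before, and Bob says which of them lie in $A$. Alice then knows $z$ at $t$, on the units of $B$, and on $W_b$. She can therefore evaluate every term on the right-hand side of (3) at $z$. One of these terms is negative.

- If $\pi_D\cdot z<0$, she names $D$. Bob names the block of $D$ that lies in $T$, and they move to it.
- Otherwise a used row has $a_\rho\cdot z<0\le a_\rho\cdot\xi(\sigma,A)$. The two points differ only at the live coordinates of $A\cap B$, so the row involves a unit of $A\cap B$. Alice sends the units of $B$ that occur in the row. By (C2) and condition 2, there are fewer than $r$. Bob names one that lies in $A$, and the game ends.

A transcript is determined by $\sigma$, the last block, the questions and answers, and the final exchange. The questions and answers are described by fewer than $r$ triples (unit, position of the segment along the path, answer). Hence

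$$L(f)\le n\,\hat s\,(2nh+1)^r(n+1)^r.\tag{7}$$

**Step 6: Constants.** Since $L(f)\le n2^n\le4^n$, we may assume $s^\gamma\le4^n$. Counting the bounds gives $s>2nk$. Thus $\ln(2k)\le2n$, and (5) gives $\hat s\le4n^2s^\gamma$.

It follows that $h\le5n$ and $(2nh+1)(n+1)\le22n^3\le n^8$. Also $2\hat s\le s^{3\gamma}$ and $\log(k/2)\ge\frac12\log k$, so $r\le13\gamma\log s/\log k$. Substituting in (7),

$$L(f)\le s^\gamma n^{5+8r}\le s^\gamma\,n^{110\gamma\log s/\log k}=s^{\gamma(1+110\log n/\log k)}.$$

*QED*

### 3.4. Shared Disjunctions

Dynamic programs and decision diagrams save space by reusing subproblems. To include them, allow a disjunction to belong to $\mathcal D(b)$ for several blocks $b$, provided that no cycle arises. Each such occurrence adds one to the size.

A selection $T$ now consists of the root and one block from each disjunction that it reaches. Let $m_T(b)$ be the number of paths in $T$ from the root to $b$. In the relaxation, the disaggregation and logic constraints become

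$$\sum_{c\in D}v_c=\sum_{b:\,D\in\mathcal D(b)}v_b,\qquad y\in\operatorname{conv}\{m_T:T\text{ admissible}\}.\tag{8}$$

A point $v\in P_T$ extends to this relaxation through $v_b=m_T(b)v$. When no selection reaches a disjunction twice, (8) is a flow formulation of the kind introduced by Martin et al. (1990), with linear constraints attached to the decisions.

*Theorem 3.* The set $S_f^Q$ has a leak-free GDP with shared disjunctions of size $O(Q(nk+C(f)))$, without auxiliary variables. Conversely, for $n,k,q,Q,\gamma$ as in Theorem 2, every leak-free GDP with shared disjunctions, of size $s$ and with $q$ auxiliary variables, satisfies

$$C(f)\le s^{O(\gamma(1+\log n/\log k))}.$$

*Proof.* For the first part, create in each plant one disjunction for each input and each gate of a circuit for $f$. Input $e$ has one block, with rows $x_{ej}\ge t$. An $\wedge$ gate has one block, which lists the disjunctions of both inputs. An $\vee$ gate has two blocks, which list one input each. The root lists the output. This model represents $S_f^Q$.

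Suppose that $x_{e\sigma_e}=0$ at the root for all $e\in B$. By (8) and nonnegativity, these coordinates vanish in every $v_b$. So $t=0$ in the block of each input $e\in B$. By (8), if $t=0$ in all blocks of a disjunction, then $t=0$ in every block that lists it. By induction, $t=0$ in the blocks of every gate that is *False* on $[n]\setminus B$, and hence at the root.

For the converse, dualizing (8) gives (3) again, and summing (3) with weights $m_T(b)$ gives (4). Steps 2 and 3 and implication (6) do not use the tree structure. They give a certificate with shared disjunctions that satisfies (5), so that $\hat s\le s^{O(\gamma)}$.

Replace condition 1 of Step 4 by the condition that every $W_b$ consisting of live coordinates has fewer than $r$ elements. It fails with probability at most $\hat sk^{-r}$, so a list of $n$ vectors $\sigma$ again suffices.

We now use the circuit form of the game (Razborov, 1995). For each $\sigma$ in the list, a *state* is a triple $(b,U,U')$ with $U'\subseteq U\subseteq[n]$ and $|U|<r$.

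- A set $A$ belongs to the state if $b\in T(\sigma,A)$ and $A\cap U=U'$.
- A set $B$ belongs to the state if $\sigma$ is good for $B$, $W_b=\{x_{e\sigma_e}:e\in U\}$, and $\pi_b\cdot\xi(\sigma,U')<0$.

Working upward, we build for each state a monotone circuit that is *True* on its sets $A$ and *False* on the complements of its sets $B$. A constant suffices if either family is empty.

If $A$ and $B$ belong to the state, each term of (3) has the same value at $\xi(\sigma,U')$ as at $z$. The players can therefore make one move of Step 5. If they move to a block $c$, Alice sends the units of $W_c$ and Bob says which lie in $A$. This round has at most $2\hat s(2n+1)^r$ transcripts. Each determines either an element of $A\cap B$ or a state of a child block to which both sets belong. The construction of Section 2.2, with the circuits of these states as leaves, gives the required circuit.

An initial round chooses $\sigma$ and a state of the root. Over all $\sigma$ there are at most $n\hat s(2n+1)^r$ states, so $C(f)\le3n\hat s^2(2n+1)^{2r}$. Since $r=O(\gamma\log s/\log k)$, the bound follows.

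*QED*

## 4. Examples

Unless stated otherwise, we take $k=n$.

### 4.1. Routing

Let the units be the links of a complete network on $m$ sites, and require that the selected links connect a source to a customer. This logic is ideal by the max-flow min-cut theorem.

Karchmer and Wigderson (1990) proved that it needs monotone depth $\Omega(\log^2m)$, and repeated squaring attains this depth. Monotone depth is $\Theta(\log L(f))$ (Wegener, 1983), so $L(f)=m^{\Theta(\log m)}$.

For one plant without auxiliary variables, Theorems 1 and 2 give constants $c_1,c_2>0$ with the following property. Every nested GDP of size below $m^{c_1\log m}$ has an infinite gap, while some nested GDP of size $m^{c_2\log m}$ gives the convex hull.

Connectivity has monotone circuits of polynomial size, so Theorem 3 gives a leak-free model of polynomial size. Sharing is thus superpolynomially stronger than nesting.

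### 4.2. Assignment with Cardinality Predicates

Let the units be the $n=m^2$ pairs $(a,d)$ of a task and a machine, with logic

$$\Xi(1,Y_{ad}\ \forall d)\quad\forall a\in[m],\qquad\qquad\Xi(1,Y_{ad}\ \forall a)\quad\forall d\in[m].$$

Then $f$ is the bipartite perfect matching function. Add to *CAP* the auxiliary variables $\varphi_{ad}\in[0,1]$ and the global constraints

$$\sum_d\varphi_{ad}=t\ \ \forall a,\qquad\sum_a\varphi_{ad}=t\ \ \forall d,\qquad\varphi_{ad}\le x_{(a,d)j}\ \ \forall a,d,j.\tag{9}$$

By (2) and Birkhoff's theorem, this single-level model is sharp. For $Q$ plants it has size $O(N)$ and $Qm^2$ auxiliary variables.

Raz and Wigderson (1992) proved that $L(f)=2^{\Omega(m)}$. By Theorem 2, **every leak-free nested GDP with at most $Q/2$ auxiliary continuous variables has size $2^{\Omega(m)}$.** Here $N=Q(1+m^4)$. Given $\delta>0$, taking $Q$ to be a large fixed power of $m$ gives $Q/2\ge N^{1-\delta}$ and $m=N^{\Omega(1)}$. This is the separation stated in the abstract. With $Q=1$, $q=0$ and only $k=4$ periods, the bound is $2^{\Omega(\sqrt N/\log N)}$.

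The bound $2^{\Omega(m)}$ is optimal. Split the tasks into two halves, take a disjunction over the set of machines assigned to the first half, and recurse. This formula has size $2^{O(m)}$, and its $\wedge$ gates join functions $g,g'$ of disjoint sets of units. For such functions, (2) gives $\operatorname{conv}S_{g\wedge g'}=\operatorname{conv}S_g\cap\operatorname{conv}S_{g'}$. By induction, the model built from this formula as in Theorem 1 is sharp.

Sharing does not remove the separation. Cavalar et al. (2025) proved $C(f)\ge2^{m^{1/3-o(1)}}$, and Theorem 3 transfers this bound, or any stronger one, to models with shared disjunctions. **Table 4.1** collects these results.

**Table 4.1.** Smallest model sizes for one plant. The first three rows allow no auxiliary continuous variables.

| Model | Routing | Assignment |
|---|---|---|
| Nested, sharp | $m^{\Theta(\log m)}$ | $2^{\Theta(m)}$ |
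| Nested, leak-free | $m^{\Theta(\log m)}$ | $2^{\Theta(m)}$ |
| Shared disjunctions, leak-free | polynomial | at least $2^{m^{1/3-o(1)}}$ |
| Single-level with flow variables, sharp | polynomial | polynomial |

### 4.3. Assignment with a Minimum Throughput

A leak may occur at a very small throughput. The cost of obtaining the convex hull does not depend on this feature.

*Theorem 4.* Let $f$ be the assignment logic and let $0<t_0<1$. Every sharp nested GDP for $S_f\cap\{t\ge t_0\}$ without auxiliary continuous variables has size $s\ge2^{\Omega(m)}$. The implied constant does not depend on $t_0$.

*Proof.* We may assume $s\le2^n$. By sharpness, Step 1 applies with $\varepsilon=1$, so the model itself satisfies (C1).

Put $t_1=(1+t_0)/2$, and redefine $\Pi(\sigma,A)$ with $t\in[t_0,t_1]$ and idle coordinates in $[t_1,1]$. Choose an admissible $T(\sigma,A)$ whose polytope meets $\Pi(\sigma,A)$ in full dimension. If $|A\cap B|=1$, then $\ell_{B,\sigma}$ vanishes on $\Pi(\sigma,A)$. By (4), the used rows of $T(\sigma,A)$ are then tight on its affine hull, which is spanned by $\xi(\sigma,A)$ and the idle coordinates. So (C2) holds whenever $|A\cap B|=1$.

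Steps 4 to 6 give a protocol with $s^{O(1)}$ transcripts that finds the common element of every such pair. On other pairs, let the players stop as soon as they cannot continue along one of these transcripts. The protocol tree still has size $s^{O(1)}$, so it can be balanced to use $O(\log s)$ bits (Kushilevitz & Nisan, 1997, Lemma 2.8).

We finish with a version of the reduction of Raz and Wigderson (1992). Alice and Bob hold subsets $X$ and $X'$ of $[p]$, where $p=\lfloor(m-1)/3\rfloor$. Alice builds a set $I$ of tasks and a set $J$ of machines, and Bob builds a perfect matching $A$.

For each $i\in[p]$, take three tasks and three machines, each numbered 1 to 3. Alice sets $a=2$ if $i\in X$ and $a=1$ otherwise. She puts task $a$ in $I$ and the two machines other than $a$ in $J$. Bob matches equal numbers, except that he exchanges 2 and 3 if $i\in X'$.

One further matched pair is *marked*, and has its task in $I$ and its machine in $J$. Any remaining matched pairs have their task in $I$ and their machine outside $J$. Then $|I|+|J|=m+1$, so $B=I\times J$ is blocking. Moreover, $|A\cap B|=1+|X\cap X'|$.

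The players relabel the tasks and the machines by shared uniformly random permutations and run the protocol. If $X\cap X'=\emptyset$, it returns the marked pair. Otherwise, given the relabeled inputs, the marked pair is uniformly distributed in $A\cap B$, because exchanging two pairs of $A\cap B$ preserves $A$, $I$ and $J$. It is then returned with probability at most $\frac12$.

Two independent runs decide whether $X$ and $X'$ are disjoint with error at most $\frac14$. This requires $\Omega(p)$ bits (Kalyanasundaram & Schnitger, 1992). Hence $\log s=\Omega(m)$.

*QED*

## 5. Conclusions

For capacity models, designing a hierarchy with a finite relaxation gap is essentially the same problem as writing the logic without negations. A nested model corresponds to a monotone formula, and a model with shared disjunctions corresponds to a monotone circuit. Cuts, additional Boolean variables and stronger linearizations of the logic do not change this correspondence.

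It follows that nesting is not a complete method for constructing tight formulations. No procedure that only reorganizes disjunctions, applies basic steps and adds linear cuts can match the flow constraints (9) at polynomial size. A general reformulation tool must also be able to introduce new continuous variables that couple the disjunctions.

The results concern linear models and a single formulation intended for all objectives. They do not bound the solution time for one given objective. Two questions remain open: whether the characterization extends to conic constraints in the disjuncts, and how the size in Example 4.2 falls as the number of auxiliary variables per plant grows from one to $m^2$.
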